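\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Almost Tight Bounds for Deterministic Request-Based Gossiping\\ in Anonymous Networks with Known Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gossiping solves the distributed averaging problem by having pairs of neighboring agents replace their values by their mean. We ask how quickly this can be done by $n$ deterministic agents which have no labels, do not know the graph, have at most one request outstanding at a time, and communicate over links with different delays. The agents are assumed to share a clock, know the fixed delays of their own links, compute with real numbers, and remember their past gossips. We present three protocols, each a subroutine of the next. Suppose that a planner who knows the graph and the initial values can reduce the disagreement to a fraction $\epsilon$ of its initial size by gossiping for time $H$ over links of delay at most $\delta$. Then the third protocol reduces it to a fraction $\epsilon+2^{-\sqrt{\log t}}$ by every time $t\ge Z\,2^{O(\sqrt{\log nZ})}$, where $Z=H+a\sqrt{H\delta}$ and $a$ is the largest average degree of a subgraph. A family of examples shows that every deterministic protocol in this model can be forced to take time of order $a\sqrt{H\delta}$. Thus the bound is optimal as a function of $H$, $a$ and $\delta$, up to the subpolynomial factor.
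\end{abstract}

\section{Introduction}

Distributed averaging is one of the basic tasks of a network of sensors or autonomous agents. Each of $n>1$ agents holds a real number and can communicate only with its neighbors in a simple, undirected, connected graph $\A$. All of the agents are to approach the average of the $n$ numbers. In a broadcast algorithm, each agent hears from all of its neighbors on each iteration. In a gossiping algorithm, it averages with at most one neighbor at a time.

The speed of probabilistic gossiping is well understood. It is governed by a spectral gap, and the best gossip probabilities for a given graph solve a semidefinite program \cite{bgps}. The same is true of the best symmetric nonnegative broadcast weights \cite{bdx}, whose gap is related to the matchings and vertex expansion of $\A$ \cite{otz,jpv}.

Less is known about deterministic gossiping \cite{det}, in which agents must choose partners and avoid deadlocks without tossing coins. Liu, Mou, Morse, Anderson and Yu \cite{source} showed that this is possible without global labels, central scheduling or broadcasting. Their agents place requests according to neighbor queues and resolve conflicts by comparing values. Their bound on the time constant is of order $mn^2$, where $m$ is the number of edges. They suggested that deterministic protocols might outperform probabilistic ones, and they left open the effect of transmission delays.

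Other value-dependent methods rely on more communication. The deterministic load balancing algorithms in \cite{noot,ddk} have at most quadratic time constants, but each agent learns the values of all of its neighbors on each iteration. The greedy rules in \cite{gge,dissent} also require the neighbors' values. Protocols for spreading information with one call per agent \cite{haeupler,dmp}, including over links with delays \cite{srg}, use labels or randomness and are not restricted to pairwise averaging. Accelerated linear iterations \cite{olsh} are not so restricted either, and can be faster than any form of gossiping. In this paper, values change only by gossips.

Our aim is to determine what the restrictions in \cite{source} cost when delays are present. We compare a protocol with a planner who knows the graph, the delays and the initial values, and who schedules all gossips in advance. Suppose that the planner uses time $H$ and links of delay at most $\delta$. Let $a$ be the largest average degree of a subgraph of $\A$. We show that a single protocol, which knows none of $n$, $a$, $H$ and $\delta$, does as well as the planner in time
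\begin{equation}\label{Z}
H+a\sqrt{H\delta},
\end{equation}
up to a subpolynomial factor in time and a vanishing additive term in the relative error (Theorem \ref{main}). We also show that no deterministic protocol for anonymous agents can avoid the second term in general (Theorem \ref{lower}). The protocol assumes a common clock, locally known fixed delays, exact real arithmetic, and memory which grows with time.

Neither the density of the graph nor the largest delay multiplies $H$ in (\ref{Z}). The expression is of order $H$ on all planar graphs and all graphs of bounded degree, and on any graph when $H\ge a^2\delta$. With unit delays, the time constant is essentially $1/\gamma+a/\sqrt{\gamma}$, where $\gamma$ is the gap of the best symmetric stochastic broadcast iteration. There are also graphs on which the protocol is faster by a factor $n^{1-o(1)}$, for suitable initial values, than any given probabilistic algorithm which chooses its pairs without looking at the values.

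Three protocols are considered. The first resolves one round of requests while losing only a constant fraction of the available progress. The second decides which requests to place, using queues ordered by accumulated disagreement. The third removes all parameters and controls the harm done by earlier gossips, which cannot be undone.

Neighbor queues and the use of values to break symmetry are taken from \cite{source}. We also adapt several standard tools: symmetry breaking by digits \cite{cv}, locally heaviest edges \cite{preis}, orientation by peeling \cite{be}, recursive splitting of a palette \cite{kuhn}, hashing over a finite field \cite{cw}, forward and backward sweeps of projections \cite{bjorck}, a recursion from the analysis of greedy approximation \cite{dt}, and symmetry arguments for anonymous networks \cite{angluin}.

\section{Gossiping}

Agent $i$ controls a real {\em gossip variable} $x_i$. The labels $1,\ldots,n$ are used only in the analysis. A {\em gossip} between neighbors $i$ and $j$ replaces both $x_i$ and $x_j$ by $\frac12(x_i+x_j)$. A {\em multi-gossip} is a possibly empty set of simultaneous gossips with no agent in common. Its matrix is an orthogonal projection which fixes the vector $\mathbf{1}$. Thus the average $x_{\rm avg}$ is constant and the {\em disagreement}
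$$E(t)=\|x(t)-x_{\rm avg}\mathbf{1}\|$$
never increases. Norms are Euclidean and logarithms are to base $2$.

The {\em loss} over a period of time is the decrease in $E^2$. A single gossip has loss $\frac12(x_i-x_j)^2$. The protocols act on the true values, but all of our estimates are invariant under translation. We therefore subtract $x_{\rm avg}\mathbf{1}$ from the state whenever we take norms.

\subsection{Calls and Delays}

The agents share a discrete clock and run the same deterministic rule. Each agent distinguishes its edges by local {\em port numbers}, which may be assigned arbitrarily. A message sent along the edge $(i,j)$ arrives $\delta_{ij}$ time units later. The {\em delay} $\delta_{ij}=\delta_{ji}$ is a positive integer known to agents $i$ and $j$. The agents know nothing else about the network.

All communication is by calls. A {\em call} is a message followed by an immediate reply, and so lasts $2\delta_{ij}$ time units. An agent may have at most one call of its own in progress. As in \cite{source}, it replies to all calls which it receives. A gossip is carried out by a call in which the two values are exchanged, and is counted when the call ends. No agent may be engaged in two gossips at once.

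Let $\A_k$ be the spanning subgraph of $\A$ formed by the edges of delay at most $2^k$. A {\em $k$-iteration} is a period of length $2^{k+1}$ in which each agent places at most one call, along an edge of $\A_k$, timed to arrive at the middle of the period. In a $k$-iteration, an agent sees all incoming calls before it replies to any of them.

\subsection{Gossiping Schedules}

A {\em schedule} is a set of gossips with starting times, in which a gossip on $(i,j)$ occupies both agents for $\delta_{ij}$ time units and no agent is occupied twice at once. Nothing is charged for finding or coordinating a schedule. For $1\le\delta\le H$, an {\em $(H,\delta)$-schedule} is one which lasts at most $H$ time units and uses only edges of delay at most $\delta$. With unit delays, this is any sequence of at most $H$ multi-gossips. We identify a schedule with the product $Q$ of its gossip matrices. Reversing time shows that if $Q$ is an $(H,\delta)$-schedule, then so is $Q^\top$.

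A {\em palindrome} is either a single multi-gossip, or a sequence of multi-gossips followed by the same sequence in reverse order. Its matrix has the form $A=B^\top B$ with $\|B\|\le1$, so $0\preceq A\preceq I$.

\begin{lemma}\label{basic}
(a) If $p$ successive palindromes take $z$ to $z'$ with total loss $D$, then $\|z-z'\|^2\le pD$.

(b) For any schedule $Q$ and any $y\in\R^n$, we have $\|y-Qy\|^2\le\frac12\sum(y_i-y_j)^2$, where the sum is over the gossips $(i,j)$ of the schedule, with multiplicity.
\end{lemma}

\pf{Lemma \ref{basic}}
If $0\preceq A\preceq I$, then $(I-A)^2\preceq I-A^2$. This proves (a) for $p=1$, and the Cauchy--Schwarz inequality gives the general case. If $P$ is the matrix of the gossip $(i,j)$, then $Px-y=P(x-y)-(I-P)y$ is an orthogonal decomposition. Hence $\|Px-y\|^2\le\|x-y\|^2+\frac12(y_i-y_j)^2$. Starting from $x=y$, we obtain (b) by induction.
\eop

The next lemma, a version of the matching bounds in \cite{otz}, shows that schedules can keep up with broadcasting.

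\begin{lemma}\label{gap}
Let $W$ be a symmetric stochastic matrix whose nonzero off-diagonal entries lie on edges of delay at most $\delta$, and whose second largest eigenvalue is at most $1-\gamma<1$. Then the disagreement of any state can be halved by a $(\delta\lceil6/\gamma\rceil,\delta)$-schedule.
\end{lemma}

\pf{Lemma \ref{gap}}
Build a matching greedily from the edges of delay at most $\delta$, in decreasing order of $(x_i-x_j)^2$. Let $g_i$ be this quantity for the matched edge at $i$, or $0$ if there is none. Each edge under consideration has $(x_i-x_j)^2\le g_i+g_j$, so
$$\gamma\|x\|^2\le\sum_{i<j}w_{ij}(x_i-x_j)^2\le\sum_ig_i.$$
The right side is four times the loss of the multi-gossip on the matching. Repeating this $\lceil6/\gamma\rceil$ times multiplies $\|x\|^2$ by at most $e^{-3/2}<\frac14$.
\eop

\section{Request-Based Gossiping}

Requests are placed along {\em arcs}. An arc $(i,j)$ is an edge directed from its {\em tail} $i$, which places the calls, to its {\em head} $j$. Each procedure below takes a number of iterations fixed in advance, and agents with nothing to do wait. All agents therefore follow the same timetable. Ties are broken by a fixed local order.

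\subsection{A Round of Requests}

Suppose that some arcs in $\A_k$ have been declared {\em active}, with at most one leaving each agent. If $x_i\ne x_j$, the {\em priority} of the arc $(i,j)$ is the integer
$$3\ell+\left(\lfloor x_i/2^\ell\rfloor \bmod 3\right),\qquad\mbox{where }\ \ell=\lfloor\log|x_i-x_j|\rfloor.$$

\noindent{\bf Protocol I:} Each of the following takes one $k$-iteration.
\begin{enumerate}
\item {\bf Requests:} The tail $i$ of each active arc sends $x_i$ to its head $j$. Among the arcs on which it receives a value different from $x_j$, agent $j$ {\em selects} one for which $|x_i-x_j|$ is largest. It replies to each caller with $x_j$ and says whether that caller's arc was selected.
\item {\bf Acceptances:} The two ends of each selected arc tell each other whether the arc has higher priority than every other selected arc at their end. If it does at both ends, it is {\em accepted}.
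\item {\bf Gossips:} The two ends of each accepted arc gossip.
\end{enumerate}

The following lemma rules out deadlocks in a quantitative way.

\begin{lemma}\label{round}
The gossips of Protocol I form a multi-gossip. If its loss is $D$, there is a nonnegative vector $\lambda$ with $\|\lambda\|^2\le110D$ such that, before the gossips, $|x_i-x_j|\le\lambda_j$ for every active arc $(i,j)$.
\end{lemma}

\pf{Lemma \ref{round}}
The selected arcs form disjoint directed paths and cycles, and no two accepted arcs share an agent. Consecutive selected arcs $(i,j)$ and $(j,j')$ have different priorities. This is clear if their values of $\ell$ differ. If these values agree, then $\lfloor x_i/2^\ell\rfloor$ and $\lfloor x_j/2^\ell\rfloor$ differ by $1$ or $2$, and so differ modulo $3$.

Call $|x_i-x_j|$ the gap of $(i,j)$. Starting from any selected arc, pass to an adjacent selected arc of higher priority for as long as possible. This walk never turns back, and it ends at an accepted arc. If it has $p$ steps, then $\ell$ increases by at least $(p-2)/3$. The squared gap of the first arc is then at most $4^{(5-p)/3}$ times that of the last. At most two arcs reach a given accepted arc in $p$ steps, and $2\sum_{p\ge0}4^{(5-p)/3}<55$. Since the squared gaps of the accepted arcs sum to $2D$, those of the selected arcs sum to at most $110D$. Take $\lambda_j$ to be the gap of the arc selected by agent $j$, or $0$ if there is none.
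\eop

\subsection{A Protocol with Scored Queues}

An agent with many neighbors can seldom call any particular one of them, although a few of its edges may need constant attention. The next protocol gives more frequent attention to an edge across which disagreement accumulates. We will see that an agent has more such edges than it can serve only if a large loss has already occurred.

Fix an integer $r\ge1$, and put $b=2^r$ and $T=b^r=2^{r^2}$. The protocol consists of $r^2$ successive {\em trials}, one for each guess $\alpha\in\{1,2,4,\ldots,T/2\}$ of the density of the graph. A trial has $T$ {\em steps}, numbered from $0$. It runs one {\em thread} for each $k\ge0$ such that $T_k=T/2^k\ge2\alpha$, so there are at most $r^2$ threads.

Thread $k$ communicates only by $k$-iterations. It makes $T_k$ {\em moves}, numbered from $0$ and grouped into {\em epochs} of $2\alpha$ moves. Move $s$ is made during step $2^ks$, and threads which move in the same step take turns. For a given thread, let $z_s$ be the state at the beginning of step $2^ks$, with entries $z_s(i)$. A {\em dyadic interval} is a set of moves of the form $\{p2^w,\ldots,(p+1)2^w-1\}$. For an arc $e=(i,j)$ and an interval $\I$ of moves, put
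$$g_e(\I)=\sum_{s\in\I}\bigl(z_s(i)-z_s(j)\bigr).$$

\noindent{\bf Protocol II$(r)$:} In each trial, each thread follows rules 1--4, starting afresh and keeping its own data. Rule 5 applies to the trial as a whole.
\begin{enumerate}
\item {\bf Claims:} Before the first step, the following is done $b$ times. Each agent which has at most $\alpha$ unclaimed edges in $\A_k$ claims all of them and informs the other ends. An edge claimed by agent $i$ becomes an arc with tail $i$. An edge claimed by both ends at once becomes two arcs.

\item {\bf Queue updates:} At the start of each epoch, sets of arcs called {\em classes} $0,1,\ldots,b$ are formed. The {\em $h$-score} of an arc $e$ is the largest value of $|g_e(\I)|$ over all dyadic intervals $\I$ made up of completed epochs in which $e$ belonged to class $h$. It is $0$ if there is no such interval. Agent $i$ keeps queues $\mathbf{q}_{i,0},\ldots,\mathbf{q}_{i,b}$, each of which lists all arcs meeting $i$. Queue $\mathbf{q}_{i,b}$ has a fixed order. For $h<b$, queue $\mathbf{q}_{i,h}$ is sorted by decreasing $(h+1)$-score. Class $h$ consists of the arcs $(i,j)$ which are among the first $2^h$ entries of both $\mathbf{q}_{i,h}$ and $\mathbf{q}_{j,h}$.

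\item {\bf Colors:} For class $h$, put $N=2^h$ and $q=2\min\{N,\alpha\}$. Each arc in the class holds a {\em slot} in $\{0,\ldots,2N-1\}$, and its {\em color} is its slot modulo $q$. Within the class, arcs with the same head have different slots, and arcs with the same tail have different colors. An arc keeps its slot for as long as it stays in the class. New members receive slots as in Lemma \ref{slots} below.

\item {\bf Moves:} For each $q$, identify $\{0,\ldots,q-1\}$ with the field $\mathbb{F}_q$ in such a way that addition is bitwise, and fix a generator $\omega$ of the multiplicative group. For integers $p\ge0$ and $0\le v<q$, let $c(pq+v)$ be the field element $\omega^pv$. Move $s$ runs Protocol I once for each $h=0,\ldots,b$. The active arcs are those of class $h$ with color $c(s)$, computed with the value of $q$ for that class.

\item {\bf Reversals:} A block of level $0$ is one step. A block of level $\ell+1$ consists of $b$ blocks of level $\ell$, followed by a replay in reverse order of all multi-gossips in them, including those which were themselves replays. The trial is one block of level $r$.
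\end{enumerate}

A multi-gossip which took place in a $k$-iteration is replayed in one $k$-iteration. No requests are needed, because each agent remembers its partner. Note that each trial is a palindrome. Note also that an agent claims edges at most once, and so is the tail of at most $\alpha$ arcs in each thread.

\begin{lemma}\label{slots}
The new members of class $h$ can be given slots in $\alpha(h+1)$ iterations, using messages of at most two integers.
\end{lemma}

\pf{Lemma \ref{slots}}
Use $\alpha$ passes. In pass $p$, the $p$th arc leaving each agent is an {\em applicant} if it needs a slot. Each applicant $e=(i,j)$ has a current range $J$ of slots, initially all $2N$ of them. Let $f_e(J)$ count the slots in $J$ whose colors are used by other arcs of the class leaving $i$. Let $o_j(J)$ count the slots in $J$ held by arcs with head $j$, and put $u_e(J)=|J|-f_e(J)-o_j(J)$. We maintain the condition that $u_e(J)$ is at least the number of applicants with head $j$ and range $J$. This holds initially: at most $q/2$ arcs of the class leave $i$, so $f_e(J)\le N$, and at most $N$ enter $j$.

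In one iteration each range $J$ is split into halves $J_0$ and $J_1$, and the tail sends $f_e(J_0)$ and $f_e(J_1)$. Suppose that head $j$ has $\nu$ applicants with range $J$. It sorts them by decreasing $u_e(J_0)$. It then assigns $J_0$ to the first $\nu_0$, where $\nu_0\in\{0,\ldots,\nu\}$ is the largest number such that the first $\nu_0$ all have $u_e(J_0)\ge\nu_0$. The others have $u_e(J_0)\le\nu_0$, and hence $u_e(J_1)\ge\nu-\nu_0$. They are assigned $J_1$, so the condition is preserved. After $h+1$ iterations each range is a single slot. By the condition, that slot is available at both ends and has no other applicant at the head.
\eop

\noindent{\bf Transmissions required:} Rule 1 takes $b\alpha$ iterations. Rule 2 needs two calls per arc in each epoch. In the first, the ends exchange their running sums $\sum_sz_s(i)$, from which both can compute all scores. In the second, they exchange an integer encoding their $b+1$ queue tests. With Lemma \ref{slots}, an epoch takes $O(\alpha b^2)$ iterations, so each thread takes time $O(b^2T)$ apart from replays. The multi-gossips of a thread take time $O(bT)$, and rule 5 causes each of them to be performed $2^r=b$ times. Thus Protocol II$(r)$ lasts $O(r^4b^2T)$ time units. Every message contains at most two numbers. Since a call lasts at least two time units, there are on average at most $n$ transmissions per unit time.

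\medskip
The next theorem says that if Protocol II has a small loss, then no schedule could have moved the state very far.

\begin{theorem}\label{window}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that $1\le\delta\le H$ and
\begin{equation}\label{hyp}
2^r\ge\log2n,\qquad 2^{r^2}\ge16\bigl(H+a\sqrt{H\delta}\bigr).
\end{equation}
If Protocol II$(r)$ starts from the state $z$ and has loss $D$, then for every $(H,\delta)$-schedule $Q$,
$$\|z-Qz\|^2\le2^{C_0r}D.$$
\end{theorem}

For the rest of this subsection, assume (\ref{hyp}) and consider the trial with $2a\le\alpha<4a$. Since $16a\delta\le T$, this trial exists and runs thread $k$ whenever $2^k<2\delta$. Write $X\lesssim Y$ if $X\le2^{O(r)}Y$ with an absolute implied constant. Fixed powers of $r$ and $b$ are absorbed by this notation. Theorem \ref{window} rests on the following result.

\begin{proposition}\label{smooth}
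For thread $k$, let $S=\sum_{s<T_k}z_s$. There is a nonnegative vector $\rho$ with $\|\rho\|^2\lesssim(T_k+\alpha^2)D$ such that $|S_i-S_j|\le\rho_i+\rho_j$ for every edge $(i,j)$ of $\A_k$.
\end{proposition}

Three lemmas are needed for the proof. Fix the thread. For an interval $\I$ of moves, let $D(\I)$ be the loss between the states $z_{\min\I}$ and $z_{\max\I+1}$, where $z_{T_k}$ is the state at the end of the trial. These losses are additive over adjacent intervals. For a dyadic interval $\K$ of length less than $T_k$, let $\K^+$ be the dyadic interval of twice the length which contains it, and put $\Delta_\K=z_{\min\K}-z_{\min\K^+}$. If $\I$ is dyadic and $s\in\I$, then
\begin{equation}\label{chain}
z_s=z_{\min\I}+\sum_{\K:\ s\in\K\subsetneq\I}\Delta_\K.
\end{equation}
Here and below, $\K$ ranges over dyadic intervals. The first lemma records the effect of the reversals.

\begin{lemma}\label{drift}
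(a) If $\I$ is dyadic and $s\in\I$, then $\|z_s-z_{\min\I}\|^2\lesssim D(\I)$. Consequently $\sum_{\K\subsetneq\I}\|\Delta_\K\|^2\lesssim D(\I)$.

(b) For each class and each move $s$, there is a nonnegative vector $\lambda_s$ with $\|\lambda_s\|^2\lesssim D(\{s\})$ such that $|z_s(i)-z_s(j)|\le\lambda_s(i)+\lambda_s(j)$ for every arc $(i,j)$ of that class with color $c(s)$.
\end{lemma}

\pf{Lemma \ref{drift}}
Let $\theta=2^k\min\I$ be the step containing the first move of $\I$, and let $b^\ell\le2^k|\I|<b^{\ell+1}$. Then $b^\ell$ divides $\theta$, and no multiple of $b^{\ell+1}$ lies in $(\theta,2^ks]$. Expanding $2^ks-\theta$ in base $b$ shows that the passage from $z_{\min\I}$ to $z_s$ consists of complete blocks, fewer than $b$ of each level. A block of positive level is a palindrome, and a step contains at most $r^2(b+1)$ multi-gossips. Lemma \ref{basic}(a) gives the first claim of (a). Applying it to each $\K^+$ and summing over at most $r^2$ lengths gives the second.

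For (b), let $z'$ be the state when Protocol I is run for the given class in move $s$. Lemma \ref{basic}(a) gives $\|z'-z_s\|^2\le r^2(b+1)D(\{s\})$. Take $\lambda_s(i)=\lambda_i+|z'(i)-z_s(i)|$, with $\lambda$ as in Lemma \ref{round}.
\eop

The second lemma shows that the fixed order of the colors can take the place of a random one.

\begin{lemma}\label{sample}
Let $\xi_c\in\R^n$, $c\in\mathbb{F}_q$, be vectors with sum zero, and put $\xi(\K)=\sum_{s\in\K}\xi_{c(s)}$. Then $\xi(\K)=0$ if $|\K|\ge q$. If $\I$ is dyadic and $2^w<q\le|\I|$, then
$$\sum_{\K\subset\I,\ |\K|=2^w}\|\xi(\K)\|^2\le\frac{2|\I|+q^2}{q}\sum_c\|\xi_c\|^2.$$
\end{lemma}

\pf{Lemma \ref{sample}}
Each period $\{pq,\ldots,pq+q-1\}$ uses every color once, which proves the first claim. In period $p$, distinct colors $c$ and $c'$ lie in the same dyadic interval of length $2^w$ exactly when $\omega^{-p}(c+c')\in\{1,\ldots,2^w-1\}$. This happens for exactly $2^w-1$ of any $q-1$ consecutive values of $p$. Over $q-1$ consecutive periods, the sum of the $\|\xi(\K)\|^2$ is therefore
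$$(q-1)\sum_c\|\xi_c\|^2+(2^w-1)\sum_{c\ne c'}\langle\xi_c,\xi_{c'}\rangle=(q-2^w)\sum_c\|\xi_c\|^2.$$
The interval $\I$ is covered by at most $2|\I|/q^2+1$ such groups of periods.
\eop

The third lemma limits the disagreement which can accumulate within a class.

\begin{lemma}\label{class}
Let $\I$ be a dyadic interval of length at least $2\alpha$, and let $\mathcal{F}$ be the set of arcs which belong to class $h$ throughout $\I$. Then
$$\sum_{e\in\mathcal{F}}g_e(\I)^2\lesssim2^h(T_k+\alpha^2)D(\I).$$
\end{lemma}

\pf{Lemma \ref{class}}
Write $g_e=g_e(\I)$ and $G=\sum_{e\in\mathcal{F}}g_e^2$. The arcs of $\mathcal{F}$ keep their colors throughout $\I$. Let $\mathcal{F}_c$ consist of those with color $c$, let $\mathbf{e}_i$ be the $i$th unit vector, and put
$$u_c=\sum_{e=(i,j)\in\mathcal{F}_c}g_e(\mathbf{e}_i-\mathbf{e}_j),\qquad
v_c=\sum_{e=(i,j)\in\mathcal{F}_c}|g_e|(\mathbf{e}_i+\mathbf{e}_j).$$
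By rule 3, an agent meets at most $1+2N/q\le4N/q$ arcs of $\mathcal{F}_c$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{uv}
\sum_c\|u_c\|^2\le\sum_c\|v_c\|^2\le8NG/q.
\end{equation}
Put $\bar u=\frac1q\sum_cu_c$ and $\xi_c=\bar u-u_c$. By the definition of $g_e$,
$$G=q\sum_{s\in\I}\langle\bar u,z_s\rangle=X+Y,\qquad
X=q\sum_{s\in\I}\langle u_{c(s)},z_s\rangle,\qquad
Y=q\sum_{s\in\I}\langle\xi_{c(s)},z_s\rangle.$$
Lemma \ref{drift}(b) gives $|\langle u_{c(s)},z_s\rangle|\le\langle v_{c(s)},\lambda_s\rangle$. Each color occurs $|\I|/q$ times, so by (\ref{uv}),
$$X^2\le q^2\cdot\frac{|\I|}{q}\cdot\frac{8NG}{q}\sum_{s\in\I}\|\lambda_s\|^2\lesssim NG|\I|D(\I).$$
By (\ref{chain}) and the first claim of Lemma \ref{sample},
$$Y=q\sum_{\K\subset\I,\ |\K|<q}\langle\xi(\K),\Delta_\K\rangle.$$
Now $\sum_c\|\xi_c\|^2\le\sum_c\|u_c\|^2$, and at most $r^2$ lengths occur in this sum. Hence Lemma \ref{sample}, Lemma \ref{drift}(a) and (\ref{uv}) give
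$$Y^2\lesssim q^2\cdot\frac{2|\I|+q^2}{q}\cdot\frac{8NG}{q}\,D(\I).$$
Therefore $G^2\lesssim NG(|\I|+q^2)D(\I)$. The lemma follows because $|\I|\le T_k$ and $q\le2\alpha$.
\eop

\pf{Proposition \ref{smooth}}
In each round of rule 1, the unclaimed edges and the agents which they meet form a graph of average degree at most $a\le\alpha/2$. More than half of these agents therefore claim all of their remaining edges. Since $2^b\ge2n$, every edge of $\A_k$ is claimed. Moreover, each agent meets fewer than $2^b$ arcs, so every arc always belongs to class $b$.

We first bound what can accumulate in one epoch. With the vectors $\lambda_s$ of class $b$, and with sums over the whole trial, put
$$\chi_i=\Bigl(\sum_s\lambda_s(i)^2\Bigr)^{1/2}+2r\Bigl(\sum_\K\Delta_\K(i)^2\Bigr)^{1/2}.$$
Lemma \ref{drift} gives $\|\chi\|^2\lesssim D$. The sum in (\ref{chain}) has at most $r^2$ terms, so the second term of $\chi_i$ bounds $|z_s(i)-z_{s'}(i)|$ for all moves $s,s'$. Each arc $e=(i,j)$ is active in class $b$ at some move. It follows that $|z_s(i)-z_s(j)|\le\chi_i+\chi_j$ for all moves $s$, and so
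\begin{equation}\label{epoch}
|g_e(\I)|\le2\alpha(\chi_i+\chi_j)\qquad\mbox{for every epoch }\I.
\end{equation}

Next let $\kappa_h(e)$ be the $h$-score of $e$ at the end of the trial. Summing Lemma \ref{class} over all dyadic intervals of length at least $2\alpha$ gives $\sum_e\kappa_h(e)^2\lesssim2^h(T_k+\alpha^2)D$. Define $\sigma_i\ge0$ by
$$\sigma_i^2=\sum_{h=0}^b2^{1-h}\sum_{e\ {\rm meeting}\ i}\kappa_h(e)^2.$$
Then $\|\sigma\|^2\lesssim(T_k+\alpha^2)D$. Scores never decrease, so at any time fewer than $2^{h-1}$ arcs meeting $i$ have an $h$-score greater than $\sigma_i$. Fix $e=(i,j)$ and put $\theta=\sigma_i+\sigma_j$. For $h\ge1$, once the $h$-score of $e$ exceeds $\theta$, the arc belongs to class $h-1$ for the rest of the trial. Its $0$-score never exceeds $\theta$.

Put $s_b=0$. For $h=b,\ldots,0$, let $s_{h-1}$ be the first starting move of an epoch, not earlier than $s_h$, at which the $h$-score of $e$ exceeds $\theta$. Let $s_{h-1}=T_k$ if there is none. Then $s_{-1}=T_k$, and $e$ belongs to class $h$ from move $s_h$ onward. If the interval $[s_h,s_{h-1})$ is nonempty, remove its last epoch. What remains is a disjoint union of at most $2r^2$ dyadic intervals of length at least $2\alpha$. Each of them has $|g_e|\le\theta$, because the $h$-score was still at most $\theta$ when the removed epoch began. Using (\ref{epoch}) for the removed epochs and summing over $h$, we obtain
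$$|S_i-S_j|\le(b+1)\bigl(2r^2(\sigma_i+\sigma_j)+2\alpha(\chi_i+\chi_j)\bigr).$$
Thus $\rho=2(b+1)(r^2\sigma+\alpha\chi)$ has the required properties.
\eop

It remains to combine the threads.

\pf{Theorem \ref{window}}
Let $y^{(k)}=S/T_k$ be the average of the states sampled by thread $k$, and put $y=y^{(0)}$. In this proof $z_s$ refers to thread $0$. By convexity and Lemma \ref{drift}(a),
$$\|y-y^{(k)}\|^2\le\frac1T\sum_{s<T}\|z_s-z_{2^k\lfloor s/2^k\rfloor}\|^2\lesssim\frac{2^k}{T}D,$$
and likewise $\|y-z_0\|^2\lesssim D$. The earlier trials are palindromes, so $\|z_0-z\|^2\le r^2D$. Hence $\|y-z\|^2\lesssim D$.

Fix $k$ with $2^k<2\delta$. With $\rho$ as in Proposition \ref{smooth}, put $\pi_i=\rho_i/T_k+|y_i-y_i^{(k)}|$. Then $|y_i-y_j|\le\pi_i+\pi_j$ on every edge of $\A_k$, and
$$\|\pi\|^2\lesssim\Bigl(\frac{2^k}{T}+\frac{\alpha^24^k}{T^2}\Bigr)D.$$
In the schedule $Q$, an agent takes part in at most $2H/2^k$ gossips whose delays lie in $(2^{k-1},2^k]$. The sum of $\frac12(y_i-y_j)^2$ over all such gossips is therefore at most
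$$\frac{2H}{2^k}\|\pi\|^2\lesssim\Bigl(\frac HT+\frac{a^2H\delta}{T^2}\Bigr)D\lesssim D,$$
by (\ref{hyp}). There are at most $r^2$ values of $k$, so Lemma \ref{basic}(b) gives $\|y-Qy\|^2\lesssim D$. Finally, $\|z-Qz\|\le2\|z-y\|+\|y-Qy\|$.
\eop

\subsection{A Protocol without Parameters}

Theorem \ref{window} concerns schedules which start from the current state. The planner starts from $x(0)$, and the protocol's own gossips may have turned that state into one which is harder to average. The last protocol deals with this by keeping a {\em record} of multi-gossips and replaying it. Each agent stores only its own part of the record. The absolute integer constants $C_1$ and $C_2$ are fixed in the proofs below.

\medskip\noindent{\bf Protocol III:} For $r=C_2,2C_2,3C_2,\ldots$, the agents carry out the following {\em phase} $r$, with $R=2^{C_1r}$ and $M=R^2$.
\begin{enumerate}
\item {\bf Reversal of the past:} Replay in reverse order all multi-gossips since time $0$. Set the record equal to the entire history, which is now a palindrome.
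\item {\bf Extensions:} Do the following $R$ times.
\begin{enumerate}
\item Replay the record.
\item Run Protocol II$(r)$ and append its multi-gossips to the record.
\item Replay the record in reverse order.
\item Replay the record forward and then in reverse order, $M-1$ more times.
\end{enumerate}
\item {\bf Short runs:} For each $r'=1,\ldots,r$, run Protocol II$(r')$ a total of $2^{r^2-r'^2}$ times.
\end{enumerate}

For a sufficiently large absolute constant $C$ and for $Z\ge1$, put
$$\phi(Z)=Z\,2^{C\sqrt{\log nZ}}.$$
The main result of the paper is as follows.

\begin{theorem}\label{main}
Suppose that the agents follow Protocol III on any connected graph, with any delays, port numbers and initial state. Let $1\le\delta\le H$, and suppose that some $(H,\delta)$-schedule takes $x(0)$ to a state with disagreement at most $\epsilon E(0)$. Then
$$E(t)\le\bigl(\epsilon+2^{-\sqrt{\log t}}\bigr)E(0)\qquad\mbox{for all }\ t\ge\phi\bigl(H+a\sqrt{H\delta}\bigr).$$
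\end{theorem}

The proof depends on a proposition about one phase and a lemma about the timetable.

\begin{proposition}\label{phase}
Let $C_1\ge C_0+50$. Under the hypotheses of Theorem \ref{main}, if $r$ satisfies (\ref{hyp}), then the disagreement at the end of phase $r$ is at most $(\epsilon+2^{-2r})E(0)$.
\end{proposition}

\pf{Proposition \ref{phase}}
We may assume that $E(0)>0$, and we measure all norms in units of $E(0)$. Let $Q$ be the given schedule, so that $\|Qx(0)\|\le\epsilon$, and put $\beta=2^{C_0r}$. Let $B_\ell$ be the matrix of the record and $v_\ell$ the state after $\ell$ extensions. Then $B_0$ is symmetric and $v_0=B_0x(0)$. For $\ell\ge1$,
$$v_\ell=A_\ell^Mv_{\ell-1},\qquad\mbox{where }A_\ell=B_\ell^\top B_\ell.$$
Let $D_\ell=\|v_{\ell-1}\|^2-\|v_\ell\|^2$. Fix $1\le\ell<R$ and write $v=v_\ell$. We estimate the two terms in $\|v\|^2=\langle v,v_0\rangle+\langle v,v-v_0\rangle$.

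The next run of Protocol II starts from $z=B_\ell v$. The loss between $v$ and $z$ is
$$\langle v_{\ell-1},A_\ell^{2M}(I-A_\ell)v_{\ell-1}\rangle\le\frac1{2M}.$$
The record consists of $1+\ell r^2\le2Rr^2$ palindromes, the first of which is $B_0$. By Lemma \ref{basic}(a), both $\|v-z\|$ and $\|v-B_0v\|$ are at most $\eta=r/\sqrt R$. Theorem \ref{window}, applied to $Q^\top$, gives $\|z-Q^\top z\|\le\sqrt{\beta D_{\ell+1}}$. Therefore
\begin{equation}\label{first}
\langle v,v_0\rangle=\langle v,Qx(0)\rangle+\langle B_0v-Q^\top v,x(0)\rangle
\le\epsilon\|v\|+3\eta+\sqrt{\beta D_{\ell+1}}.
\end{equation}

Now let $1\le j\le\ell$. The record grows by appending contractions, so $A_{\ell+1}\preceq A_j$. The function $f(u)=1-(1+Mu)^{-1}$ preserves the order of positive semidefinite matrices, because inversion reverses it. Also $f(u)\le1-(1-u)^M\le2f(u)$ for $0\le u\le1$. Hence
$$I-A_j^M\preceq2f(I-A_j)\preceq2f(I-A_{\ell+1})\preceq2(I-A_{\ell+1}^{M})\preceq2(I-A_{\ell+1}^{2M}).$$
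Thus $\langle v,(I-A_j^M)v\rangle\le2D_{\ell+1}$. Since $I-A_j^M\preceq I-A_j^{2M}$, we also have $\langle v_{j-1},(I-A_j^M)v_{j-1}\rangle\le D_j$. The Cauchy--Schwarz inequality for the form $I-A_j^M$ gives
\begin{equation}\label{second}
\langle v,v-v_0\rangle=-\sum_{j=1}^\ell\langle v,(I-A_j^M)v_{j-1}\rangle\le\sqrt{2D_{\ell+1}}\sum_{j=1}^\ell\sqrt{D_j}.
\end{equation}

Put $p_\ell=\|v_\ell\|^2-\epsilon^2-6\eta$ and $\mu_\ell=\sqrt\beta+\sum_{j=1}^\ell\sqrt{D_j}$. Adding (\ref{first}) and (\ref{second}), and using $2\epsilon\|v\|\le\epsilon^2+\|v\|^2$, we find that
\begin{equation}\label{rec}
p_\ell\le3\mu_\ell\sqrt{D_{\ell+1}},\qquad1\le\ell<R.
\end{equation}
We finish with the argument of \cite{dt}. Suppose that $p_R>0$, so that every $p_\ell$ is positive. With $u=\sqrt{D_{\ell+1}}/\mu_\ell$, inequality (\ref{rec}) gives $p_{\ell+1}=p_\ell-D_{\ell+1}\le p_\ell e^{-u/3}$, while $\mu_{\ell+1}\le\mu_\ell e^u$. Hence $p_\ell^3\mu_\ell\le p_1^3\mu_1\le2\sqrt\beta$. By (\ref{rec}) again, $D_{\ell+1}\ge p_R^8/(36\beta)$. The losses sum to at most $1$, so $p_R\le(72\beta/R)^{1/8}$. This bound also holds if $p_R\le0$. By the choice of $C_1$,
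$$\|v_R\|^2\le\epsilon^2+6r/\sqrt R+(72\beta/R)^{1/8}\le\epsilon^2+2^{-4r}.$$
The short runs do not increase the disagreement.
\eop

\begin{lemma}\label{time}
If $C_2$ is large enough, then for each constant $C'\ge1$ the constant $C$ can be chosen so that the following holds. Whenever $Z\ge1$ and $t\ge\phi(Z)$, Protocol III has completed by time $t$ a phase $r$ with
$$r^2\ge\log Z+C'\sqrt{\log nZ},\qquad2r\ge\sqrt{\log t}.$$
\end{lemma}

\pf{Lemma \ref{time}}
A replay takes no longer than the original, and Protocol II$(r)$ lasts $2^{r^2+O(r)}$ time units. So if phase $r$ starts at time $t_0$, it ends by time $2^{C_3r}(t_0+2^{r^2})$, where $C_3\ge1$ depends only on $C_1$. Take $C_2\ge C_3$. By induction, phase $r$ starts by time $2^{r^2}$ and ends by time $2^{(r+C_2)^2}$.

Take $C\ge16C_2^2$, so that $\sqrt{\log t}\ge4C_2$. By time $t$, some phase $r\ge\sqrt{\log t}-2C_2\ge\frac12\sqrt{\log t}$ is complete. With $u=\sqrt{\log nZ}\ge1$, we have
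$$\bigl(\sqrt{\log Z+C'u}+2C_2\bigr)^2\le\log Z+\bigl(C'+4C_2\sqrt{1+C'}+4C_2^2\bigr)u.$$
For large $C$ the right side is at most $\log t$, which proves the first inequality.
\eop

\pf{Theorem \ref{main}}
Put $Z_0=H+a\sqrt{H\delta}$, and let $r_0$ be the least positive integer satisfying (\ref{hyp}). Then $r_0\le1+\max\{\sqrt{\log16Z_0},\log\log2n\}$. Since $(\log\log2n)^2=O(\sqrt{\log n})$,
\begin{equation}\label{rzero}
r_0^2+C_0r_0+3\le\log Z_0+C'\sqrt{\log nZ_0}
\end{equation}
for an absolute constant $C'$. By Lemma \ref{time}, a phase $r\ge r_0$ with $2r\ge\sqrt{\log t}$ is complete by time $t$. Now apply Proposition \ref{phase}.
\eop

\subsubsection{Convergence Rate}

If the planner can make progress from every state, the additive error disappears.

\begin{theorem}\label{rate}
Let $1\le\delta\le H$, and suppose that the disagreement of each state can be halved by some $(H,\delta)$-schedule, which may depend on the state. Then under Protocol III, for every $0<\epsilon\le\frac12$,
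$$E(t)\le\epsilon E(0)\qquad\mbox{for all }\ t\ge\phi\Bigl(\bigl(H+a\sqrt{H\delta}\bigr)\log\frac1\epsilon\Bigr).$$
\end{theorem}

\pf{Theorem \ref{rate}}
Let $Z_0$ and $r_0$ be as above, and put $\beta=2^{C_0r_0}$. If $\|Qz\|\le\frac12\|z\|$, then $\|z-Qz\|\ge\frac12\|z\|$. By Theorem \ref{window}, each run of Protocol II$(r_0)$ therefore multiplies $E^2$ by at most $1-1/(4\beta)$. So $8\beta\log(1/\epsilon)$ runs suffice. By (\ref{rzero}) and Lemma \ref{time} with $Z=Z_0\log(1/\epsilon)$, a phase $r$ with $2^{r^2-r_0^2}\ge8\beta\log(1/\epsilon)$ is complete by time $t$. Its short runs include the required number.
\eop

By Lemma \ref{gap}, the hypothesis holds for some $H$ and $\delta$ on every connected graph. Thus Protocol III always solves the distributed averaging problem. The proof also shows that agents who know a suitable $r$ obtain exponential convergence simply by repeating Protocol II$(r)$.

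Suppose now that all delays equal $1$. Let $\gamma$ be the largest spectral gap of a symmetric stochastic matrix supported on $\A$. Such matrices include the expected update matrix of every random multi-gossip. By Lemma \ref{gap} and Theorem \ref{rate}, accuracy $\epsilon$ is reached in time
$$\phi\Bigl(O\Bigl(\frac1\gamma+\frac a{\sqrt\gamma}\Bigr)\log\frac1\epsilon\Bigr).$$
The lazy Metropolis matrix of any connected graph has gap $\Omega(1/n^2)$ \cite{olsh}. So when $\log(1/\epsilon)$ is at most polynomial in $n$, this time is never more than $n^{2+o(1)}\log(1/\epsilon)$.

Theorem \ref{main} can give much more than any spectral bound. Let $\A$ be a star with $n\ge3$ and unit delays, and let $x(0)=\mathbf{e}_i-\mathbf{e}_j$ for two leaves $i$ and $j$. Lemma \ref{gap}, applied twice to the path from $i$ to $j$, gives a schedule of bounded duration with $\epsilon=\frac14$. Since $a<2$, Protocol III halves the disagreement in time $n^{o(1)}$. On the other hand, at most $t$ leaves can gossip by time $t$. So for any probabilistic algorithm which chooses its pairs independently of the values, there are leaves $i$ and $j$ for which $x(t)=x(0)$ with probability at least $1-2t/(n-1)$. This confirms, in one precise sense, the suggestion in \cite{source} that a deterministic protocol can outperform probabilistic ones.

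\subsection{A Lower Bound}

The gossips of any protocol themselves form a schedule, so no protocol is faster than the best planner. We now show that the second term in (\ref{Z}) is also needed.

\begin{theorem}\label{lower}
Let $d\ge14$, $L\ge1$ and $\delta\ge1$ be integers, and put $H=192L^2\delta$. There is a graph with $n=8dL$, $a=d$ and all delays equal to $\delta$ which has the following properties.

(a) The disagreement of each state can be reduced by a factor of $4$ by an $(H,\delta)$-schedule.

(b) For every deterministic protocol in the model of Section 2.1, there are port numbers and an initial state such that $E(t)>\frac12E(0)$ for all $t\le a\sqrt{H\delta}/28$. This holds even if messages are unrestricted in size and the protocol depends on $d$, $L$ and $\delta$.
\end{theorem}

\pf{Theorem \ref{lower}}
Partition the complete bipartite graph $K_{d,d}$ into $d$ perfect matchings. Take $4L$ copies of its vertex set, called {\em layers}, and join corresponding vertices of consecutive layers. Put the same $d-2$ of the matchings into every layer, and one more into each of the two end layers. The resulting graph is $d$-regular, so $a=d$.

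Let $W_0$ be the average of the permutation matrices of the $d-2$ matchings. The second largest adjacency eigenvalue of $K_{d,d}$ is $0$, and removing two matchings changes it by at most $2$. Hence $W_0$ has gap at least $1-2/(d-2)\ge\frac12$. Let $W_1$ be $I$ minus half the Laplacian of the path on $4L$ vertices. Its gap is $1-\cos(\pi/(4L))\ge1/(8L^2)$. Then $\frac12(W_0\otimes I+I\otimes W_1)$ has gap at least $1/(16L^2)$, and two applications of Lemma \ref{gap} prove (a).

For (b), give the value $1$ to the first $2L$ layers and $-1$ to the others. Each edge will have the same port number at both ends. All edges between layers $p$ and $p+1$ receive a common number $f_p$, with $f_p\ne f_{p-1}$. In each layer the remaining numbers are assigned to the matchings, one to each. By induction on time, all agents in a layer have the same history of values and messages.

Suppose for a moment that all initial values were $-1$. Then each agent would receive on each port exactly what it had sent on that port $\delta$ time units earlier. The resulting history does not depend on the $f_p$. Call a layer {\em idle} through time $t$ if its agents have this history up to and including time $t$. Such agents still have the value $-1$.

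Put $h=\lfloor d/2\rfloor-3\ge d/4$ and $t_p=2\delta h(p-2L-1)$. We claim that for $2L+1\le p\le3L+1$, the numbers $f_1,\ldots,f_{p-1}$ can be chosen so that layers $p,\ldots,4L$ are idle through time $t_p$, however the remaining numbers are chosen. For $p=2L+1$ any choice will do.

Assume the claim for some $p\le3L$. Consider the auxiliary network consisting of layers $1,\ldots,p$, with layer $p$ made into an end layer. There, an agent of layer $p$ receives on each port other than $f_{p-1}$ exactly what it sent on that port. The same is true in the full network through time $t_p$, because layers $p$ and $p+1$ are both idle. So layers $1,\ldots,p$ have the same histories in the two networks through time $t_p$.

A call lasts $2\delta$ time units, so at most $h+2$ calls of any one agent overlap $[t_p,t_{p+1}]$. Since $2(h+2)+1<d$, we can choose $f_p\ne f_{p-1}$ to be a port used for no such call, either by layer $p$ of the auxiliary network or in the idle history. In both of these histories, an agent receives a call on that port only if it has placed one there. Thus neither history has a message on port $f_p$ during $[t_p,t_{p+1}]$. By induction on time, layers $1,\ldots,p$ of the full network continue to behave as in the auxiliary network, and the other layers remain idle, through time $t_{p+1}$. This proves the claim.

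The last $L$ layers therefore still have the value $-1$ at time $2\delta hL\ge dL\delta/2\ge a\sqrt{H\delta}/28$. They contain a quarter of the agents. Since the average is $0$, some other agent also has a nonzero value. Hence $E^2>n/4=E(0)^2/4$ at that time.
\eop

\section{Concluding Remarks}

Deterministic anonymous agents which call one neighbor at a time can keep up with a fully informed planner, at a cost which has been determined up to a subpolynomial factor as a function of $H$, $a$ and $\delta$. The lower bound holds for a family of graphs. It does not say that the second term in (\ref{Z}) is needed on every dense graph.

Protocol III is meant to establish what is possible. Its constants are large, and each agent must store its past gossips. It would be of interest to replace the subpolynomial factor by a polylogarithmic one, and to do so with bounded memory. We have also relied on a common clock and on fixed, locally known delays. Whether a protocol can compete with the planner when the delays are unknown and vary in time remains open.

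\end{document}
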